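\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\GLN}{\mathcal G_{\mathrm{LN}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\spn}{\operatorname{span}}

\title{Spectral Rigidity of Marginal-Preserving References\\ Under Changes of Hidden Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reference distribution used to measure a model should not depend on the
model's hidden basis. Karasan (2026) proved that a reference procedure which
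preserves coordinate marginals and is equivariant under the full orthogonal
group can only permute rows, and left the LayerNorm subgroup open. This study
determines all linear groups for which that theorem holds. The LayerNorm group
is among them in every dimension $d\ge3$. The main result then removes the
equivariance hypothesis. For every $n\times d$ representation matrix with
$d\ge n+41$, a positive $k$-th reference eigenvalue that persists on a set of
rotations of positive measure must equal the $k$-th observed eigenvalue.
LayerNorm rotations suffice unless the all-ones vector lies in the row space.
Consequently, a marginal-preserving reference with an invariant spectral law
reproduces the observed spectrum. An example with $d=2n/3$ shows that a width
condition is needed. For almost every centered matrix with at least three rows,
no width condition is needed, and agreement of one positive eigenvalue under
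one fixed dense rotation forces a row permutation.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Parallel analysis (PA) selects a number of components by comparing observed
covariance eigenvalues with those of a randomized reference matrix. The usual
reference permutes each column separately, which keeps the coordinate marginals
and disrupts their dependence. When the data are hidden representations, the
coordinates can be rotated without changing the function that the model
computes. The observed eigenvalues are unaffected by such a rotation, but the
reference eigenvalues may move.

\citet{karasan2026} showed that one natural repair is impossible. By the
Marginal-Preservation Limit of that paper, a procedure that keeps all marginals
and commutes in law with every orthogonal transformation returns a row
permutation of its input. Two possible repairs remain. First, the admissible
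rotations of a LayerNorm model fix the all-ones vector, so a procedure for that
architecture needs only a smaller symmetry group. Karasan lists this case as
unresolved. Second, PA does not use the whole reference matrix. It uses a few
eigenvalue quantiles, and these could be invariant even if the procedure is far
from equivariant. Section~\ref{sec:spectral} gives a tall matrix for which this
happens.

This study rules out the first repair in every dimension $d\ge3$. It rules out
the second for every sufficiently wide matrix, and for almost every matrix of
any width. There are three contributions.

\begin{itemize}
\item A classification of transformation groups. For every subgroup of $GL(d)$,
Theorem~\ref{thm:groups} identifies the possible outputs of equivariant
marginal-preserving procedures. It gives a necessary and sufficient condition
for Karasan's conclusion and settles the LayerNorm case.

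\item A limit that does not assume equivariance. Theorem~\ref{thm:spectral},
the main result, shows that a positive invariant threshold must equal the
observed eigenvalue that it is meant to test. The theorem applies to each
threshold separately, allows repeated eigenvalues, and needs invariance only on
a set of rotations of positive measure. Its width condition $d\ge n+41$
includes the main setting $n=192$, $d=896$ of \citet{karasan2026}.

\item A limit for one fixed rotation. Theorem~\ref{thm:single} determines the
rotations for which, at almost every input, a single shared reference
eigenvalue forces a row permutation. They include every rotation with no zero
entry.
\end{itemize}

\section{Related Work}
\label{sec:related}

The results draw on work about hidden-coordinate symmetries, randomized
references, and the recovery of measures from projections.

\subsection{Model Symmetries and Reference Distributions}

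Dense rotations of a Transformer's residual stream become function-preserving
after normalization gains are absorbed into the weights \citep{ashkboos2024}.
With the gains left explicit, \citet{sweeney2026} identifies finite symmetry
groups of signed permutations. Several groups are therefore relevant to
representation measurement, which motivates treating an arbitrary one.

PA is due to \citet{horn1965}, and its permutation form to \citet{buja1992}.
\citet{dobriban2020} analyzes that form in factor models, and
\citet{hong2020} replace permutations by sign flips. The closest work is
\citet{karasan2026}, from which the question and the framework used here are
taken. That paper also observes that aligning a coordinate with a leading
eigenvector makes the top reference eigenvalue at least the top observed one.
This observation gives a one-sided bound on a top threshold that is invariant
under all of $O(d)$, but the aligned basis is generally unavailable under
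LayerNorm. Theorem~\ref{thm:spectral} gives equality at every index and covers
both groups. No earlier result of this kind is known to the present author.

\subsection{Measures Determined by Projections}

Karasan's proof uses the Cram\'er--Wold theorem. A restricted set of directions
determines all compactly supported measures only if no nonzero homogeneous
polynomial vanishes on it \citep{belisle1997,cuesta2007};
\citet{cholaquidis2026} studies the stability of this recovery. The coordinate
directions reachable under LayerNorm lie on the cone
$(\1^\top v)^2=\lVert v\rVert^2$, so they fail that criterion.

Finite multisets need fewer directions \citep{renyi1952,heppes1956}.
\citet{lester2026} give recent bounds and survey the subject, including the fact
that $(d-1)n+1$ directions in general position determine $n$ points. That fact
offers another route to Corollary~\ref{cor:layernorm}. The proof of
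Theorem~\ref{thm:groups} applies two known devices to group orbits: a reduction
to finite unions of subspaces, as in \citet{balan2025}, and the even--odd
subset-sum construction of discrete tomography \citep{bianchi1990}. Projection
results do not apply to Theorems~\ref{thm:spectral} and~\ref{thm:single}, because
without equivariance the references in different bases need not be projections
of a common point set.

\section{Setup and Theoretical Analysis}
\label{sec:theory}

This section fixes notation and then weakens the hypotheses of the
Marginal-Preservation Limit in three stages.

For $X\in\R^{n\times d}$ with columns $x_1,\dots,x_d$, put $S(X)=X^\top X/n$.
This is the covariance matrix when $X$ is centered, that is, when each column
sums to zero. Centering is assumed only where stated. Eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$ are counted with multiplicity, $\row(X)\subset\R^d$
is the row space, and $[d]=\{1,\dots,d\}$. The matrices with the same coordinate
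marginals as $X$ form the finite set
\[
  \cC(X)=\bigl\{[P_1x_1,\dots,P_dx_d]:
  P_1,\dots,P_d\text{ are permutation matrices}\bigr\}.
\]

A reference procedure is a Markov kernel $\mathcal K$ on $\R^{n\times d}$. It is
\emph{marginal-preserving} if $\mathcal K(X,\cdot)$ is supported on $\cC(X)$ for
every $X$. It is \emph{$G$-equivariant} if $Z\sim\mathcal K(X,\cdot)$ implies
$ZR\sim\mathcal K(XR,\cdot)$ for all $X$ and all $R\in G$. The two principal
groups are $O(d)$, for RMSNorm models, and
\[
  \GLN=\{R\in O(d):R\1=\1\},
\]
for LayerNorm models. On these groups, ``almost every'' refers to Haar measure.

\subsection{Limits Under an Arbitrary Transformation Group}
\label{sec:groups}

For a subgroup $G$ of $GL(d)$, let $\cD_G=\{Re_j:R\in G,\ j\in[d]\}$ be the set of
directions that can serve as coordinates. Finite unions of linear subspaces are
algebraic sets and are closed under finite intersection. By the Hilbert basis
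theorem, there is therefore a smallest such union containing $\cD_G$. Write it,
without redundant terms, as $W_1\cup\dots\cup W_s$. These subspaces record
exactly what an equivariant procedure must retain.

\begin{theorem}[Group Classification]
\label{thm:groups}
Let $G$ be any subgroup of $GL(d)$.
\begin{enumerate}
\item[(a)] Some marginal-preserving $G$-equivariant procedure returns $Z$ with
positive probability at input $X$ if and only if, for each $a\le s$, there is a
permutation matrix $P_a$ with $Zv=P_aXv$ for all $v\in W_a$.
\item[(b)] All such procedures return row permutations almost surely, for every
$n$ and every input, if and only if $\cD_G$ is not contained in a finite union of
linear hyperplanes.
\item[(c)] If $G\subset O(d)$ and $G^0$ is the identity component of its closure,
then the condition in (b) holds if and only if $\spn(G^0e_j)=\R^d$ for some $j$.
\end{enumerate}
\end{theorem}

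Appendix~\ref{app:groups} contains the proof. Part (c) answers the LayerNorm
question.

\begin{corollary}[LayerNorm Limit]
\label{cor:layernorm}
Let $d\ge3$. At every input $X$, a marginal-preserving $\GLN$-equivariant
procedure almost surely returns a row permutation $Z$ of $X$. In particular,
$Z^\top Z=X^\top X$. The statement is false for $d=2$.
\end{corollary}

\begin{proof}
The identity component of $\GLN$ fixes $\1$ and acts as $SO(d-1)$ on $\1^\perp$.
For $d\ge3$, the orbit of $e_1$ is thus
$\{\1/d+u:u\perp\1,\ \lVert u\rVert^2=1-1/d\}$, which spans $\R^d$. For $d=2$, the
group consists of the two coordinate permutations, and independent uniform
column permutation is equivariant.
\end{proof}

For $d\ge2$, every finite group fails the criterion, including the groups of
\citet{sweeney2026}.

\subsection{Limits Without Equivariance}
\label{sec:spectral}

Equivariance constrains the law of all $nd$ entries of the reference. The main
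theorem constrains one eigenvalue. It also allows the permutations to depend
arbitrarily on the data and on the basis.

\begin{theorem}[Spectral Rigidity]
\label{thm:spectral}
Let $X\in\R^{n\times d}$ with $d\ge n+41$. Let $G=O(d)$, or let $G=\GLN$ and assume
$\1\notin\row(X)$. Fix $k\le n$ and $t>0$. If the set
\[
  \bigl\{R\in G:\lambda_k(S(Z))=t\text{ for some }Z\in\cC(XR)\bigr\}
\]
has positive Haar measure, then $t=\lambda_k(S(X))$.
\end{theorem}

The proof is in Appendix~\ref{app:spectral}. An eigenvalue that stays constant
along the orbit of $X$ forces a certain Hessian to have rank at most $n$. That
Hessian has one block for each of the $d$ columns, and a rank count shows that
some block vanishes. Two applications of this count give enough structure to
compare the numbers of observed and reference eigenvalues on each side of $t$.
The argument uses only the orthogonality of the matrices $P_j$. It therefore
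applies equally to the sign-flip references of \citet{hong2020}.

To state the consequence for PA, call $t_k$ a \emph{threshold rule} if, for every
$X$, the value $t_k(X)$ equals $\lambda_k(S(Z))$ for some $Z\in\cC(X)$. For any
marginal-preserving procedure and any $\alpha\in(0,1)$, the quantile
$\inf\{y:\mathbb P(\lambda_k(S(Z))\le y)\ge1-\alpha\}$ is a threshold rule. PA
retains components in order for as long as $\lambda_k(S(X))>t_k(X)$.

\begin{corollary}[Invariant Thresholds and Spectra]
\label{cor:thresholds}
Let $X$ and $G$ be as in Theorem~\ref{thm:spectral}.
\begin{enumerate}
\item[(a)] If a threshold rule has $t_k(X)>0$, then either
$t_k(X)=\lambda_k(S(X))$, or $t_k(XR)\ne t_k(X)$ for almost every $R\in G$. In
particular, if PA retains any component at $X$, its first threshold changes
under almost every $R\in G$.
\item[(b)] Suppose that a marginal-preserving procedure gives the spectrum of
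$S(Z)$ the same law at $XR$ as at $X$, for a set of $R\in G$ of positive measure.
Then, at input $X$, the matrices $S(Z)$ and $S(X)$ almost surely have the same
spectrum, and
\[
  \sum_{j\ne l}S(Z)_{jl}^2=\sum_{j\ne l}S(X)_{jl}^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:spectral} with $t=t_k(X)$. If a component is
retained, then $X\ne0$ and hence $0<t_1(X)<\lambda_1(S(X))$.

For (b), let $Z$ have positive probability at $X$. Its spectrum occurs in
$\cC(XR)$ for a set of $R$ of positive measure. Each positive $\lambda_k(S(Z))$
therefore equals $\lambda_k(S(X))$. The two matrices have the same diagonal, and
so the same trace, which forces the remaining eigenvalues of $S(X)$ to vanish.
Equal spectra and equal diagonals give the displayed identity.
\end{proof}

Thus spectral invariance alone prevents any reduction in the total squared
cross-coordinate covariance.

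Two examples show that the hypotheses of Theorem~\ref{thm:spectral} cannot be
omitted. For the row-space condition, take $X=x\1^\top$ with $x\ne0$ centered and
$n\ge3$. Every element of $\GLN$ fixes $X$, so every reference eigenvalue is
invariant. Permuting one column to a vector other than $\pm x$ nevertheless
lowers $\lambda_1$.

For the width condition, let $d$ be even, let $n=3d/2$, and let $P$ be a product
of $d/2$ disjoint three-cycles. The vectors that sum to zero on each cycle form
a $P$-invariant space of dimension $d$, on which
$u^\top Pu=-\lVert u\rVert^2/2$. Let the columns of $X/\sqrt n$ be an orthonormal
basis of this space, so that $S(X)=I_d$. For any $R\in O(d)$, form $Z$ by applying
$P$ to the first column of $XR$. Then
\[
  S(Z)=I_d+e_1w^\top+we_1^\top,\qquad w\perp e_1,\qquad
  \lVert w\rVert^2=1-\tfrac14 .
\]
Its eigenvalues are $1\pm\sqrt3/2$ and $d-2$ ones. This reference spectrum is
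the same in every basis and differs from the observed spectrum.

\subsection{Limits Under a Single Reparameterization}
\label{sec:single}

Theorem~\ref{thm:spectral} fixes the input and excludes a null set of rotations.
Experiments often use structured rotations, which could belong to that null
set. The last theorem fixes the rotation and excludes a null set of inputs.

Call $R\in O(d)$ \emph{indecomposable} if the bipartite graph that joins row $j$
to column $l$ whenever $R_{jl}\ne0$ is connected. The randomized Hadamard--block
matrices of \citet{karasan2026} almost surely have no zero entry and are
therefore indecomposable.

\begin{theorem}[Single-Rotation Limit]
\label{thm:single}
Let $n\ge3$ and $d\ge2$, and let $R\in O(d)$ be indecomposable. For Lebesgue-almost
every centered $X\in\R^{n\times d}$, the following holds. If $Z\in\cC(X)$,
$Z'\in\cC(XR)$, and $S(Z)$ and $S(Z')$ share a positive eigenvalue, then $Z$ and
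$Z'$ are row permutations of $X$ and $XR$. If $R$ is not indecomposable, this
implication fails for almost every centered $X$.
\end{theorem}

Appendix~\ref{app:single} proves the theorem. Table~\ref{tab:summary} compares
the hypotheses of the results.

\begin{table}[htbp]
\caption{Limits for marginal-preserving references. In the third row, the group
$\GLN$ also requires $\1\notin\row(X)$.}
\label{tab:summary}
\centering
\footnotesize
\begin{tabular}{lllll}
\toprule
Result & Transformations & Requirement & Inputs & Conclusion\\
\midrule
\citet{karasan2026} & $O(d)$ & Equivariance & All & Row permutation\\
Theorem~\ref{thm:groups} & Any group as in (b) & Equivariance & All & Row permutation\\
Theorem~\ref{thm:spectral} & Positive-measure set & One eigenvalue & All, $d\ge n+41$ & Eigenvalue unchanged\\
Theorem~\ref{thm:single} & One indecomposable $R$ & One eigenvalue & Almost all & Row permutation\\
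\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Limitations}
\label{sec:discussion}

The results narrow the options for a basis-independent form of PA. In the wide
regime, neither restricting to LayerNorm rotations nor choosing the permutations
adaptively gives invariant thresholds that retain a component. A method with
such thresholds has to give up exact marginals, as an isotropic Gaussian
reference does.

Like the theorem they extend, the results concern exact invariance. They do not
bound how far a threshold moves, and a moving threshold need not change the
selected count. They do not cover coordinatewise standardization, and
Corollary~\ref{cor:thresholds}(a) does not cover quantiles interpolated between
reference values. The constant $41$ has not been optimized.
Theorem~\ref{thm:spectral} fails at $d=2n/3$, and its validity for every input in
the range $2n/3<d\le n+40$ is not decided here.

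\section{Conclusion}
\label{sec:conclusion}

The Marginal-Preservation Limit holds for exactly those linear groups whose
coordinate directions escape every finite union of hyperplanes, and these
include the LayerNorm group for $d\ge3$. For wide representation matrices, the
obstruction is already present in each eigenvalue separately: a positive
reference eigenvalue can be invariant only by coinciding with the observed one.
For almost every input, one dense rotation is enough to expose the conflict.

\appendix
\section{Proofs of the Main Technical Results}
\label{app:proofs}

The theorems are proved in the order in which they were stated. Throughout,
$\Pi_F$ is the orthogonal projection onto a subspace $F$, and $L^+$ is the
Moore--Penrose inverse of $L$.

\subsection{Proof of Theorem~\ref{thm:groups}}
\label{app:groups}

\begin{proof}
(a) Define
\[
  \mathcal S(X)=\{Z:ZR\in\cC(XR)\text{ for all }R\in G\}.
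\]
This set is finite, contains $X$, and satisfies $\mathcal S(XR)=\mathcal S(X)R$ for
$R\in G$. Any output of positive probability under a marginal-preserving
equivariant procedure belongs to $\mathcal S(X)$. Conversely, the uniform law on
$\mathcal S(X)$ is such a procedure. It is measurable because, for each of the
finitely many tuples $(P_j)$, the condition
$[P_1x_1,\dots,P_dx_d]\in\mathcal S(X)$ is closed in $X$.

Membership $Z\in\mathcal S(X)$ says that
\[
  \cD_G\subset\bigcup_P\ker(Z-PX),
\]
where $P$ ranges over permutation matrices. The right side is a finite union of
subspaces, so it contains $\cD_G$ exactly when it contains every $W_a$. A real
vector space is not a finite union of proper subspaces. Hence this happens
exactly when each $W_a$ lies in one of the kernels.

(b) If no finite union of hyperplanes contains $\cD_G$, then $W_1=\R^d$, and (a)
gives $Z=P_1X$. Otherwise all the $W_a$ are proper. Choose $u_a\perp W_a$ with
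$\lVert u_a\rVert=3^{-a}$, so that the subset sums of the $u_a$ are distinct. Let
the rows of $X$ be the sums over even subsets, and let the rows of $Z$ be the
sums over odd subsets. Adding or deleting the index $a$ matches the rows of $X$
with those of $Z$ and preserves their projections onto $W_a$. By (a), $Z$ is a
possible output at $X$, although the two matrices have no row in common.

(c) Suppose that $G^0e_j$ spans $\R^d$. If a product of nonzero linear forms
vanishes on $\cD_G$, then it vanishes on $G^0e_j$ by continuity. Since $G^0$ is a
connected real-analytic manifold, one factor vanishes on all of $G^0e_j$, a
contradiction. Conversely, the closure of $G$ is a compact Lie group and consists
of finitely many cosets $R_bG^0$. Thus $\cD_G$ lies in the union of the subspaces
$R_b\spn(G^0e_j)$, which are all proper if no $G^0e_j$ spans.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral}}
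\label{app:spectral}

The theorem reduces to a statement about one fixed tuple of orthogonal
matrices. The columns of $Y$ and $V$ are denoted by $y_j$ and $v_j$.

\begin{proposition}[Persistent Eigenvalues]
\label{prop:persistent}
Let $d\ge n+41$, $\1\notin\row(X)$, $P_1,\dots,P_d\in O(n)$, $k\le n$, and $t>0$. Put
\[
  C(Y)=\sum_{j=1}^dP_jy_jy_j^\top P_j^\top .
\]
If $\lambda_k(C(XR))=t$ for a set of $R\in\GLN$ of positive measure, then
$\lambda_k(XX^\top)=t$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:spectral} from the proposition]
If $Z=[P_1y_1,\dots,P_dy_d]$, then $ZZ^\top=C(Y)$. There are finitely many tuples of
permutations, so for one of them the closed set
$\mathcal B=\{R\in G:\lambda_k(C(XR))=nt\}$ has positive measure. For $G=\GLN$,
the proposition applies directly.

For $G=O(d)$, invariance of Haar measure and Fubini's theorem show that
$\{R\in\GLN:R_0R\in\mathcal B\}$ has positive measure for a set of $R_0\in O(d)$ of
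positive measure. Since $\rank X<d$, almost every $R_0$ satisfies
$\1\notin\row(XR_0)$. Apply the proposition to $XR_0$ for an $R_0$ with both
properties.
\end{proof}

\paragraph{The orbit.}
Assume from now on the hypotheses of the proposition. Let $E\subset\R^n$ be the
column space of $X$, and let
\[
  \cO=\{XR:R\in\GLN\}=\{Y\in E^d:YY^\top=XX^\top,\ Y\1=X\1\}.
\]
The second description holds because two matrices with the same row Gram matrix
differ by a right-orthogonal factor; apply this after appending the row
$\1^\top$. Some nonzero vector is orthogonal to both $\1$ and $\row(X)$, so a
reflection in $\GLN$ fixes $X$. Hence $\cO$ is an orbit of $SO(d-1)$ and is a
connected real-analytic manifold. Haar measure induces a smooth positive measure
on it, and a polynomial on $\cO$ vanishes either identically or on a null set.
The orbit is also closed under permutations of the columns.

The defining equations of $\cO$ have independent differentials. Indeed, a
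dependence has the form $\Lambda Y+\nu\1^\top=0$, with $\Lambda$ a symmetric
operator on $E$ and $\nu\in E$. Since $\1\notin\row(Y)$ and the columns of $Y$ span
$E$, this forces $\nu=0$ and $\Lambda=0$. The tangent space is
$T_Y=\{Y\Gamma:\Gamma^\top=-\Gamma,\ \Gamma\1=0\}$. For a subspace $F\subset E$ of
dimension $f$, the same reasoning applies to the orbit of $\Pi_FX$ and gives
\begin{equation}
\label{eq:codim}
  \Pi_FT_Y\text{ has codimension }f(f+3)/2\text{ in }F^d .
\end{equation}

Suppose that a function $\sum_j(y_j^\top B_jy_j+2b_j^\top y_j)$, with $B_j$
symmetric on $E$ and $b_j\in E$, has a critical point $Y$ on $\cO$. Lagrange
multipliers then give a symmetric $\Lambda$ on $E$ and $\nu\in E$ such that
\begin{equation}
\label{eq:lagrange}
  B_jy_j+b_j=\Lambda y_j+\nu\qquad(j\in[d]).
\end{equation}
The Hessian of the function on $T_Y$ is $2Q$, where
\begin{equation}
\label{eq:hessian}
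  Q(V)=\sum_{j=1}^dv_j^\top(B_j-\Lambda)v_j .
\end{equation}

The first lemma supplies such critical points. It is a standard constant-rank
identity, whose linear version is familiar from the study of matrix spaces of
bounded rank \citep{flanders1962}. The second lemma is the source of the
constant $41$.

\begin{lemma}[Constant-Rank Identities]
\label{lem:constant}
Let $L(Y')$ be a smooth family of linear maps between Euclidean spaces, with
constant rank for $Y'\in\cO$ near $Y$. Write $L=L(Y)$, and let $\dot L$ be the
derivative in a direction $V\in T_Y$. If $\varphi\in\ker L$ and $\zeta\perp\ran L$,
then $\dot L\varphi\in\ran L$. Moreover, the function
$Y'\mapsto\langle\zeta,L(Y')\varphi\rangle$ is critical at $Y$, with Hessian
$2\langle\zeta,\dot LL^+\dot L\varphi\rangle$.
\end{lemma}

\begin{proof}
Along a curve through $Y$ with velocity $V$, extend $\varphi$ to a smooth kernel
vector. Differentiating once and twice gives
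\[
  \dot L\varphi+L\dot\varphi=0,\qquad
  \ddot L\varphi+2\dot L\dot\varphi+L\ddot\varphi=0 .
\]
The first identity shows that $\dot L$ maps $\ker L$ into $\ran L$, which gives
criticality. It also shows that $\dot\varphi=-L^+\dot L\varphi+\kappa$ with
$\kappa\in\ker L$. Pair the second identity with $\zeta$ and use
$\langle\zeta,\dot L\kappa\rangle=0$.
\end{proof}

\begin{lemma}[A Vanishing Block]
\label{lem:block}
Let $Y\in\cO$, let $\Lambda,B_1,\dots,B_d$ be symmetric operators on $E$ with
$\rank B_j\le2$, and let $\psi\in E$. Suppose that $\psi$ and the ranges of all
these operators lie in a subspace $F\subset E$ with $\dim F\le\rank\Lambda+2$. Let
$N\subset[d]$ have $r\le n$ elements. If the form $Q$ in \eqref{eq:hessian} has
rank at most $n-r$ on
\[
  T'=\{V\in T_Y:\psi^\top v_i=0\text{ for }i\in N\},
\]
then $B_j=\Lambda$ for some $j\notin N$.
\end{lemma}

\begin{proof}
Suppose not, and put $g=\max\{1,\rank\Lambda-2\}$. Then $g\le n$ and
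$\dim F\le g+4$, and $\rank(B_j-\Lambda)\ge g$ for every $j\notin N$. Let
\[
  H=\{V\in F^d:\psi^\top v_i=0\text{ for }i\in N\}.
\]
The form $Q$ depends only on $\Pi_FV$, and $\Pi_FT'=H\cap\Pi_FT_Y$. Restricting a
quadratic form to a subspace of codimension $c$ lowers its rank by at most $2c$.
Therefore \eqref{eq:codim} gives
\[
  \rank(Q|_H)\le n-r+(g+4)(g+7).
\]
On $H$, the form is block diagonal. If $g=1$, the blocks outside $N$ give
$d-r\le n-r+40$, contrary to $d\ge n+41$. If $g\ge2$, then every $B_j-\Lambda$ has
rank at least $g$, so each restricted block in $N$ has rank at least $g-2$. It
follows that $dg-2r\le n-r+(g+4)(g+7)$. Using $r\le n$,
\[
  d\le g+11+\frac{2n+28}{g}\le n+27 .
\]
The last inequality holds at $g=2$ and at $g=n$, and hence between them by
convexity. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:persistent}]
Let $\Omega=\{Y\in\cO:\lambda_k(C(Y))=t\}$, a set of positive measure.

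\medskip\noindent\emph{Step 1. Reduction to a one-dimensional kernel.}
For $N\subset[d]$, put
\[
  M_N(Y)=tI_n-\sum_{j\notin N}P_jy_jy_j^\top P_j^\top .
\]
The polynomial $\det M_\emptyset$ vanishes on $\Omega$, and hence on $\cO$. Choose
$N$ maximal such that $\det M_N$ vanishes on $\cO$. Write $M=M_N$, $r=|N|$, and
$J=[d]\setminus N$. The set $J$ is nonempty because $t>0$.

By maximality, on an open set $\cO'\subset\cO$ of full measure, all the matrices
\[
  M_{N\cup\{j\}}=M+P_jy_jy_j^\top P_j^\top\qquad(j\in J)
\]
are invertible. At each $Y\in\cO'$, the kernel of $M$ is consequently spanned by
one unit vector $\varphi$. Setting $\psi_j=\Pi_EP_j^\top\varphi$, the same
invertibility gives
\begin{equation}
\label{eq:active}
  c_j:=\psi_j^\top y_j\ne0\qquad(j\in J).
\end{equation}

\medskip\noindent\emph{Step 2. The kernel vector.}
Fix $Y\in\cO'$ and apply Lemma~\ref{lem:constant} to $M$ with $\zeta=\varphi$. This
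gives \eqref{eq:lagrange} with
\[
  B_j=\psi_j\psi_j^\top\quad(j\in J),\qquad B_i=0\quad(i\in N),\qquad
  b_1=\dots=b_d=0.
\]
It also gives $Q(V)=-(\dot M\varphi)^\top M^+(\dot M\varphi)$, so $Q$ has rank at
most $n$ on $T_Y$. For $j\in J$, equation \eqref{eq:lagrange} reads
$c_j\psi_j=\Lambda y_j+\nu$. Hence $\psi_j\in F:=\ran\Lambda+\spn\{\nu\}$.

Lemma~\ref{lem:block}, used with the empty index set and $\psi=0$, yields an index
$j_0\in[d]$ with $B_{j_0}=\Lambda$. Equation \eqref{eq:lagrange} at $j_0$ gives
$\nu=0$. Then $y_j^\top\Lambda y_j=c_j^2\ne0$ for $j\in J$. Thus $\Lambda\ne0$, so
$j_0\in J$ and $\Lambda=\psi_{j_0}\psi_{j_0}^\top$. Substituting in
\eqref{eq:lagrange} gives
\[
  \psi_j=\pm\psi_{j_0}\ne0\quad(j\in J),\qquad
  \psi_{j_0}^\top y_i=0\quad(i\in N).
\]

Cover $\cO'$ by countably many connected open sets on which $\varphi$ can be chosen
continuously. One of them, say $U$, meets $\Omega$ in positive measure. The
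relative signs of the vectors $\psi_j$, $j\in J$, are constant on $U$. Replacing
some $P_j$ by $-P_j$ changes neither $C$ nor $M$, so these vectors may be assumed
equal throughout $U$. Call their common value $\psi$. Let $P$ be any one of the
matrices $P_j$ with $j\in J$, and define
\[
  K=\{x\in\R^n:\Pi_EP_j^\top x=\Pi_EP^\top x\text{ for all }j\in J\},
  \qquad \Psi=\Pi_EP^\top K .
\]
These subspaces do not depend on $Y$. At every point of $U$,
\begin{equation}
\label{eq:kernel}
  \varphi\in K,\qquad 0\ne\psi\in\Psi,\qquad \psi^\top y_i=0\quad(i\in N).
\end{equation}
The definition of $K$ and the identity $YY^\top=XX^\top$ also give, for all
$x,x'\in K$ and all $Y\in\cO$,
\begin{equation}
\label{eq:compression}
  x^\top M(Y)x'=x^\top M_*x'+\sum_{i\in N}(x^\top Py_i)(x'^\top Py_i),
  \qquad M_*:=tI_n-PXX^\top P^\top .
\end{equation}

Let $p=\dim\Psi$. The matrix $\Pi_\Psi X$ has rank $p$. Because $\cO$ is closed
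under column permutations, any prescribed $p$ columns of $\Pi_\Psi Y$ are
independent at some point of $\cO$, and therefore at almost every point. Fix
from now on a point $Y\in U\cap\Omega$ at which every choice of $p$ such columns is
independent. By \eqref{eq:kernel}, $r<p\le n$. Put $a_i=Py_i$ for $i\in N$. The
functionals $x\mapsto a_i^\top x$ are then independent on $K$, so
\[
  K_0=\{x\in K:a_i^\top x=0\text{ for }i\in N\}
  \quad\text{has dimension}\quad\dim K-r .
\]

\medskip\noindent\emph{Step 3. The range on $K$.}
For $Y'\in U$, define
\[
  L(Y'):K\to\R^n\oplus\R^N,\qquad
  L(Y')x=\bigl(M(Y')x,\ (x^\top Py_i')_{i\in N}\bigr).
\]
By \eqref{eq:kernel}, its kernel is one-dimensional throughout $U$, so its rank
is constant. Let $\zeta=(\eta,\beta)$ be orthogonal to the range of $L=L(Y)$. The
goal of this step is to show that
\begin{equation}
\label{eq:cokernel}
  \eta\in K,\qquad \beta_i=-\eta^\top a_i\quad(i\in N).
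\end{equation}

Put $\eta_j=\Pi_EP_j^\top\eta$. With $\varphi$ and $\psi$ held at their values at
$Y$,
\[
  \langle\zeta,L(Y')\varphi\rangle
  =t\,\eta^\top\varphi-\sum_{j\in J}(\eta_j^\top y_j')(\psi^\top y_j')
  +\sum_{i\in N}\beta_i\,\psi^\top y_i' .
\]
Lemma~\ref{lem:constant} therefore gives \eqref{eq:lagrange}, with new
multipliers $\Lambda$ and $\nu$, for
\[
  B_j=\tfrac12(\eta_j\psi^\top+\psi\eta_j^\top),\quad b_j=0\quad(j\in J);
  \qquad
  B_i=0,\quad b_i=-\tfrac12\beta_i\psi\quad(i\in N).
\]
For $j\in J$, this reads $c_j\eta_j+(\eta_j^\top y_j)\psi=2(\Lambda y_j+\nu)$. By
\eqref{eq:active}, $\eta_j\in F:=\ran\Lambda+\spn\{\nu,\psi\}$.

To bound the rank of the corresponding form $Q$, let $V$ belong to the space
$T'$ of Lemma~\ref{lem:block}. Then $\dot L\varphi=(\dot M\varphi,0)$.
Differentiate \eqref{eq:compression} with $x'=\varphi$ fixed. Since
$\psi^\top y_i=\psi^\top v_i=0$ for $i\in N$, the result is
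$\dot M\varphi\in K^\perp$. Furthermore, the vector $z(V)=L^+\dot L\varphi$
satisfies $Lz(V)=(\dot M\varphi,0)$, so $z(V)\in K_0$. The linear map $z$ on $T'$
thus has rank at most
\[
  \min\{n-\dim K,\ \dim K-r\}\le\frac{n-r}{2}.
\]
By Lemma~\ref{lem:constant}, $Q(V)=-\langle\dot L^\top\zeta,z(V)\rangle$. On $T'$,
this is a sum of at most $(n-r)/2$ products of two linear forms, and so it has
rank at most $n-r$.

Lemma~\ref{lem:block} now yields $j_1\in J$ with $B_{j_1}=\Lambda$, and again
$\nu=0$. For $j\in J$ and $\delta=\eta_j-\eta_{j_1}$, equation \eqref{eq:lagrange}
becomes
\[
  c_j\delta+(\delta^\top y_j)\psi=0 .
\]
Its inner product with $y_j$ gives $2c_j\,\delta^\top y_j=0$. Hence
$\delta^\top y_j=0$, and then $\delta=0$. This proves $\eta\in K$. For $i\in N$,
equation \eqref{eq:lagrange} becomes
$-\beta_i\psi=(\eta_{j_1}^\top y_i)\psi=(\eta^\top a_i)\psi$. This proves
\eqref{eq:cokernel}.

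\medskip\noindent\emph{Step 4. Counting eigenvalues.}
By \eqref{eq:cokernel}, the vectors $(u,0)$ with $u\in K^\perp$ and $(a_i,e_i)$ with
$i\in N$ are orthogonal to every $\zeta\perp\ran L$. They therefore lie in
$\ran L$. For the matrix
\[
  \widetilde M=M-\sum_{i\in N}a_ia_i^\top,
\]
this has two consequences:
\begin{enumerate}
\item[(i)] $K^\perp\subset\widetilde MK$.
\item[(ii)] There are vectors $w_i\in\ker\widetilde M$, $i\in N$, with
$a_i^\top w_i=1$ and $a_l^\top w_i=0$ for $l\ne i$.
\end{enumerate}

Write $\iota_+$ and $\iota_-$ for the numbers of positive and negative
eigenvalues. By (ii), $\R^n$ is the direct sum of $\spn\{w_i\}$ and
$\spn\{a_i\}^\perp$, and this sum is orthogonal for the bilinear forms of both
$M$ and $\widetilde M$. On the first summand, $M$ is positive definite and
$\widetilde M$ is zero. On the second, they agree. Hence
\[
  \iota_+(M)=\iota_+(\widetilde M)+r,\qquad \iota_-(M)=\iota_-(\widetilde M).
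\]
The matrix $M_\emptyset$ is obtained from $M$ by subtracting a positive
semidefinite matrix of rank at most $r$. This does not decrease $\iota_-$, and it
decreases $\iota_+$ by at most $r$. Thus
\begin{equation}
\label{eq:inertia}
  \iota_\pm(M_\emptyset)\ge\iota_\pm(\widetilde M).
\end{equation}

Next let $\Delta=\Pi_{K^\perp}$ and $D=M_*-\widetilde M$. By
\eqref{eq:compression}, $\Pi_KD\Pi_K=0$. Therefore $D=\Delta B^\top+B\Delta$ with
$B=(I_n-\Delta/2)D$. By (i), there is a matrix $W$ with columns in $K$ such that
$\widetilde MW=\Delta$. Since $W^\top\widetilde MW=W^\top\Delta=0$,
\[
  (I_n+WB^\top)^\top\,\widetilde M\,(I_n+WB^\top)
  =\widetilde M+\Delta B^\top+B\Delta=M_* .
\]
Composing a quadratic form with a linear map cannot increase $\iota_+$ or
$\iota_-$. Together with \eqref{eq:inertia}, this gives
$\iota_\pm(M_*)\le\iota_\pm(M_\emptyset)$.

Finally, a symmetric $n\times n$ matrix $A$ has $\lambda_k(A)=t$ exactly when
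$\iota_-(tI_n-A)\le k-1$ and $\iota_+(tI_n-A)\le n-k$. These inequalities hold for
$M_\emptyset=tI_n-C(Y)$ because $Y\in\Omega$. They therefore hold for $M_*$, and
\[
  \lambda_k(XX^\top)=\lambda_k(PXX^\top P^\top)=t .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}
\label{app:single}

\begin{proof}
Identify the space of centered matrices isometrically with $\R^{(n-1)\times d}$,
using an orthonormal basis of the centered vectors. Put $q=\min\{n-1,d\}$, and let
\[
  \chi(\tau,Z)=\prod_{i=1}^q\bigl(\tau-\sigma_i(Z)^2\bigr),
\]
where the $\sigma_i$ are singular values. This is the characteristic polynomial
of the smaller Gram matrix of $Z$, so it is a polynomial in $(\tau,Z)$.

The polynomial $\chi$ is irreducible. Indeed, the connected group
$SO(n-1)\times SO(d)$ fixes $\chi$, and so it fixes each of the finitely many
factors of $\chi$ that are monic in $\tau$. On rectangular diagonal matrices with
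entries $z_1,\dots,z_q$, such a factor equals $\prod_{i\in A}(\tau-z_i^2)$ for some
$A\subset[q]$. Simultaneous quarter-turns on the left and right exchange any two
of the $z_i$. Thus $A$ is empty or all of $[q]$.

Fix tuples of permutation matrices $\pi=(P_j)$ and $\pi'=(P_l')$, acting
columnwise, and consider the invertible linear map
\[
  \Phi(Z)=\pi'\bigl(\pi^{-1}(Z)R\bigr).
\]
It sends $\pi(X)$ to $\pi'(XR)$. Suppose that $Z$ and $\Phi(Z)$ share a positive
singular value for a set of $Z$ of positive measure. Since there are finitely
many tuples, it suffices to show that the $P_j$ are all equal and that the
$P_l'$ are all equal.

The resultant in $\tau$ of $\chi(\tau,Z)$ and $\chi(\tau,\Phi(Z))$ vanishes on a set
of positive measure, and hence identically. Both polynomials are monic of degree
$q$, so Gauss's lemma and irreducibility make them equal. Thus $\Phi$ preserves
singular values and, in particular, rank.

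As is usual for linear preserver problems \citep{marcus1959}, test $\Phi$ on
matrices of rank one. For a centered vector $x\ne0$, the image of
$(P_jx)e_j^\top$ has columns $R_{jl}P_l'x$. If $R_{jl}R_{jm}\ne0$, it follows that
$P_l'x=\pm P_m'x$ for every centered $x$. One sign holds for all $x$, since a
vector space is not a union of two proper subspaces. The negative sign is
impossible: a permutation that negates both $e_1-e_2$ and $e_1-e_3$ would send
$1$ to both $2$ and $3$. Hence $P_l'=P_m'$. Indecomposability now makes all the
$P_l'$ equal. The same argument for $\Phi^{-1}$, with $R^\top$ in place of $R$,
makes all the $P_j$ equal.

If $R$ is not indecomposable, choose one connected component of its graph. Apply
a fixed nonidentity permutation to the columns of $X$ indexed by the rows of
that component, and leave the other columns unchanged. The resulting $Z$
satisfies $Z\in\cC(X)$ and $Z':=ZR\in\cC(XR)$, and $S(Z)$ and $S(Z')$ have the same
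spectrum. For almost every centered $X$, each column has distinct entries, and
then $Z$ is not a row permutation of $X$.
\end{proof}

\end{document}
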